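# Sharp truncation levels for Dirichlet and beta two-parameter process normal mean mixtures

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how many terms of a Dirichlet or beta two-parameter process must be kept for $n$ observations from a normal mean mixture with known variance to have asymptotically the correct marginal law, in total variation. The reference distribution is normal, or is compactly supported with a mildly regular density. The tail moments of Ishwaran & Zarepour (2000), and the bounds later built on them, call for at least about $\alpha\log n$ terms for a Dirichlet process with concentration $\alpha$. We show that the error in fact drops from one to zero at a smaller level. On the line, with $m=\log n/\log\log n$, this level is asymptotic to $\frac12\alpha m\log\log m$ for a normal reference distribution. It is asymptotic to $\kappa m$ for a compactly supported one, where $\kappa$ is found from an equation of logarithmic potential theory. In every higher dimension the level is $\frac12\alpha\log n$. For compact support on the line we also prove an error bound for all sample sizes and truncation levels, with the best possible geometric rate and with the usual factor $n$ replaced by $n^{o(1)}$.

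*Some key words:* Equilibrium problem; Generalised Dirichlet distribution; Hermite interpolation; Moment matrix; Normal mean mixture; Stick-breaking; Total variation.

## 1. INTRODUCTION

### 1·1. *Truncated normal mean mixtures*

Consider the hierarchical model

$$(X_i\mid Y_i)\sim\mathcal N(Y_i,I_d),\qquad (Y_i\mid P)\sim P\qquad(i=1,\ldots,n),\tag{1}$$

in $\mathbb R^d$, with conditional independence at each stage. Any known nonsingular covariance matrix can be reduced to $I_d$ by a linear change of variables. Let $V_k\sim\mathrm{Be}(a,b)$ and $Z_k\sim H$ be mutually independent, and put $U_k=\prod_{i<k}(1-V_i)$ and $p_k=V_kU_k$. The mixing distribution $P$ will be one of

$$P_\infty=\sum_{k=1}^\infty p_k\delta_{Z_k},\qquad P_N=\sum_{k=1}^{N-1}p_k\delta_{Z_k}+U_N\delta_{Z_N}.$$

The first is the beta two-parameter process of Ishwaran & Zarepour (2000), which is the Dirichlet process when $(a,b)=(1,\alpha)$ (Sethuraman, 1994). The second is the truncation used in their blocked Gibbs sampler. We write $\Delta_{n,N}$ for the total variation distance between the two resulting marginal laws of $(X_1,\ldots,X_n)$, and

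$$\mu=-E\log(1-V_1),\qquad \rho_1=\frac b{a+b},\qquad \rho_2=\frac{b(b+1)}{(a+b)(a+b+1)}.$$

For the Dirichlet process, $\mu=1/\alpha$ and $\rho_k=\alpha/(\alpha+k)$.

Theorem 2 of Ishwaran & Zarepour (2000) gives the moments of the tail mass, in particular $E(U_N^k)=\rho_k^{N-1}$ for $k=1,2$, as a guide to choosing $N$. It leads to

$$\Delta_{n,N}\le 1-E(1-U_N)^n\le n\rho_1^{N-1}.\tag{2}$$

Bounds of this type were developed by Ishwaran & James (2001, 2002). Campbell et al. (2019) sharpened their constant and extended them to other random measures. The middle term of (2) tends to one when $N\le(1-\varepsilon)\mu^{-1}\log n$, so this argument cannot justify a smaller truncation level. Order $\log n$ also appears in Ascolani (2026, Theorem 6). For data from a finite mixture and large enough $\alpha$, he shows it to be necessary and sufficient for reproducing the posterior law of the classification variables.

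### 1·2. *Accuracy for the observed data*

Inequality (2) holds for every kernel, because it compares the laws of the unobserved $Y_i$. We ask what is true of the observed $X_i$ under the normal kernel, which is the case treated in the applications of Ishwaran & Zarepour (2000). Put $m_n=\lfloor\log n/\log\log n\rfloor$. Theorems 1 and 3 show that $\Delta_{n,N}$ passes from one to zero at the following levels, given here to first order.

| Dimension | Reference distribution $H$ | Critical $N$ |
|---|---|---|
| $d=1$ | compact support, density Hölder in $L^1$ | $\kappa m_n$, with $\kappa$ given by (7) |
| $d=1$ | normal | $(2\mu)^{-1}m_n\log\log m_n$ |
| $d\ge2$ | normal, or compact support and bounded density | $(2\mu)^{-1}\log n$ |

On the line the critical level is $o(\log n)$. The truncation can therefore be undetectable although $n^{1-o(1)}$ of the observations would have come from the discarded atoms. In the first case of the table, Theorem 4 also replaces the right-hand side of (2) by $\exp(C\log n/\log\log n)\rho_2^{N-1}$.

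The proofs draw on several earlier ideas. Approximating a normal mixture by matching moments is a standard device (Ghosal & van der Vaart, 2001; Wu & Yang, 2020). Ma, Wu & Yang (2024) show that order $m_n$ atoms are needed, in the worst case, to approximate a compactly supported mixture on the line to accuracy $n^{-1/2}$, and that this many suffice. Those atoms and weights are chosen by quadrature, whereas the law of $P_N$ is prescribed. Our task is to show that the randomness of the retained terms absorbs the effect of the tail on many moments at once. For a single moment, geometric convergence in total variation was studied by Guglielmi & Tweedie (2001).

Our lower bounds use moment matrices, in the tradition of Lindsay (1989). The use of an equilibrium problem to decide which atoms of a discrete measure are resolved by polynomials goes back to Rakhmanov (1996), Dragnev & Saff (1997) and Kuijlaars (2000). The equation needed here differs from theirs because the weights decay with the index of the atom.

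Section 2 defines the critical level on the line and states the main theorem. In § 3 we deduce it from a threshold for the joint law of the moments of $P_N$. Higher dimensions are treated in § 4, and the bound for all $n$ and $N$ in § 5.

Throughout, $a$, $b$, $H$ and $d$ are fixed. The letter $C$ denotes a constant that may depend on them and on $\varepsilon$, and may change from line to line. 'With high probability' means with probability tending to one. For a signed measure $\nu$ we write $F_\nu(x)=\int\phi(x-y)\,\nu(dy)$, where $\phi$ is the standard normal density. We use the fact that $(w_1,\ldots,w_k)=(p_1,\ldots,p_{k-1},U_k)$ has the generalised Dirichlet density, proportional on the simplex to

$$w_k^{b-1}\prod_{j=1}^{k-1}w_j^{a-1}\prod_{j=2}^{k-1}(w_j+\cdots+w_k)^{-a};\tag{3}$$

see Connor & Mosimann (1969).

## 2. THE CRITICAL TRUNCATION LEVEL ON THE LINE

### 2·1. *An equilibrium equation*

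In §§ 2 and 3 we assume the following.

*Condition* 1. The dimension is $d=1$. Either $H$ is normal with variance $\sigma_Z>0$, or $H$ has compact support and a density $h$ such that, for some $0<\gamma\le1$,

$$\int|h(x+t)-h(x)|\,dx\le C|t|^\gamma\qquad(t\in\mathbb R).\tag{4}$$

Inequality (4) holds for all beta densities. It holds with $\gamma=1$ for all densities of bounded variation, including the normal. Since $H(x,x+t]=\int_{-\infty}^x\{h(y+t)-h(y)\}\,dy$, it implies

$$H(x,x+t]\le Ct^\gamma,\qquad \sup_x\int|x-y|^{-s}H(dy)<\infty\quad(0<s<\gamma).\tag{5}$$

Put $\beta=\gamma/3$ and $r_+=\max(r,0)$.

**LEMMA 1.** *There is exactly one pair, consisting of a function $r$ that is square integrable under $H$ and a constant $c$, such that*

$$\mu r(x)=c+2\int\log|x-y|\,r_+(y)H(dy)\quad(x\in\mathbb R),\qquad\int r_+\,dH=\tfrac12.\tag{6}$$

*Moreover $|r(x)-r(x')|\le C|x-x'|^\beta$, and $\mu r(x)=c+\log|x|+o(1)$ as $|x|\to\infty$.*

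The function $r$ measures a depth. As § 3 will make precise, the first $m$ moments resolve an atom at $x$ when its index is less than about $mr(x)$.

*Proof of Lemma* 1. By (5), the kernel $\log|x-y|$ defines a Hilbert–Schmidt operator $\mathcal K$ on $L^2(H)$. If $\int g\,dH=0$, the identity $\log t^2=\int_0^\infty(e^{-s}-e^{-st^2})s^{-1}ds$ gives

$$-2\langle g,\mathcal Kg\rangle=\int_0^\infty\!\iint e^{-s(x-y)^2}g(x)g(y)H(dx)H(dy)\,\frac{ds}s\ge0.$$

Thus $\frac12\mu\|f\|^2-\langle f,\mathcal Kf\rangle$ is continuous and strongly convex on the closed convex set $\{f\ge0,\ \int f\,dH=\frac12\}$, and has a unique minimiser there.

The minimiser is characterised by the existence of a constant $c$ with $\mu f-2\mathcal Kf\ge c$ almost everywhere, and with equality where $f>0$. Equivalently, $\mu f=(c+2\mathcal Kf)_+$. Setting $r=(c+2\mathcal Kf)/\mu$ proves existence. Conversely, for any solution of (6), $r_+$ is the minimiser, and this determines $c$ and $r$.

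The inequality $\log(1+t)\le t^\beta/\beta$ gives

$$\bigl|\log|x-y|-\log|x'-y|\bigr|\le\beta^{-1}|x-x'|^\beta(|x-y|^{-\beta}+|x'-y|^{-\beta}).$$

The Hölder bound follows from this, (5) and the Cauchy–Schwarz inequality.

For the last assertion it suffices that $\log|1-y/x|\to0$ in $L^2(H)$. On $|y|\le|x|/2$ this function is at most $2|y/x|$ in absolute value. The complement has probability $O(x^{-2})$, while the fourth moment of the function is $O(\log^4|x|)$ by (5). □

### 2·2. *The threshold*

Define

$$\kappa_m=\begin{cases}\kappa=\max\{r(x):x\in\operatorname{supp}H\},&H\text{ compactly supported},\\[2pt] \mu^{-1}\{c+\tfrac12\log(2\sigma_Z\log m)\},&H\text{ normal}.\end{cases}\tag{7}$$

**THEOREM 1.** *Assume model* (1) *and Condition* 1. *Fix $\varepsilon>0$, and let $N=N(n)$. As $n\to\infty$,*

$$\Delta_{n,N}\to0\quad\text{if }N\ge(\kappa_{m_n}+\varepsilon)m_n,\qquad\qquad\Delta_{n,N}\to1\quad\text{if }N\le(\kappa_{m_n}-\varepsilon)m_n.$$

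By (6) we always have $\kappa\ge\frac12$. If $H$ is the arcsine law of an interval, its logarithmic potential is constant on that interval, so $r=\frac12$ there. The critical level is then $\frac12m_n$, whatever the values of $a$ and $b$.

For normal $H$, the theorem identifies both the leading term $(2\mu)^{-1}m_n\log\log m_n$ and the next term, of order $m_n$. The growth of $\kappa_m$ is caused by the most outlying atoms. The proof is completed in § 3·5.

## 3. MOMENTS OF THE TRUNCATED PROCESS

### 3·1. *A threshold for the first $m$ moments*

Let $y_m(P)=(\int x\,dP,\ldots,\int x^m\,dP)$. The next result does not involve the kernel.

**THEOREM 2.** *Assume Condition* 1. *Fix $\varepsilon>0$, and let $m\to\infty$ with $N=N(m)$.*

(i) *If $N\ge(\kappa_m+\varepsilon)m$, the total variation distance between the laws of $y_m(P_N)$ and $y_m(P_\infty)$ tends to zero.*

(ii) *If $N\le(\kappa_m-\varepsilon)m$, this distance tends to one. More strongly, there are sets $\mathcal A_m\subset\mathbb R^m$ such that, with high probability, $y_m(P_N)\in\mathcal A_m$ and $y_m(P_\infty)$ is at distance at least $\exp(-Cm\log\log m)$ from $\mathcal A_m$.*

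Both parts rest on one estimate for interpolation at the resolved atoms.

### 3·2. *Interpolation at the resolved atoms*

Let $L=\lceil m\log^2m\rceil$ and $\bar x=\lfloor mx\rfloor/m$. Let $M=m\pm m^{1-\beta/2}$, where the plus sign will be used for part (i) and the minus sign for part (ii). Define

$$\lambda_i=\exp\{-\mu Mr(\bar Z_i)\},\qquad S=\{i\le L:e^{-\mu i}\ge\lambda_i\},\qquad \ell_j(x)=\prod_{k\in S\setminus\{j\}}\frac{x-Z_k}{Z_j-Z_k}\quad(j\in S).$$

**LEMMA 2.** *There are events $\Omega_m$, with probability tending to one, on which the following hold. The error terms are uniform over $\Omega_m$ and over the indices.*

(a) *For all $i$, $|Z_i|\le\log(m+i)$. For $i<j\le L$, $|Z_i-Z_j|\ge m^{-3/\gamma}$. For $i\le L$, both $p_i$ and $U_i$ equal $e^{-\mu i+o(m)}$. For $i>L$, $U_i\le e^{-\mu i/2}$.*

(b) *For $i\le L$, $\log\lambda_i=-\mu mr(Z_i)+o(m)\ge-\mu m\kappa_m-o(m)$.*

(c) *With the plus sign, $m+1\le2|S|\le2m$. With the minus sign, $2|S|\le m$.*

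(d) *For $j\in S$, $i\le L$ and complex $z$ with $|z-Z_i|\le1/m$,*

$$|\ell_j(z)|^2\le e^{o(m)}\lambda_j/\lambda_i.$$

(e) *The absolute values of the coefficients of $\ell_j$ sum to at most $\exp(Cm\log\log m)$.*

Part (a) makes the atoms beyond $L$ negligible. For any fixed $C$ and all large $m$, it gives $U_i(1+|Z_i|)^{Cm}e^{Z_i^2}\le e^{-\mu i/4}$ for $i>L$. Hence, on $\Omega_m$,

$$e^{Cm\log\log m}\sum_{i>L}U_i(1+|Z_i|)^{Cm}e^{Z_i^2}\le e^{-m\log m}.\tag{8}$$

*Proof of Lemma* 2. The assertions about the $Z_i$ in (a) follow from union bounds and (5). Kolmogorov's inequality shows that $\max_{i\le L}|\log U_i+\mu(i-1)|\le m^{2/3}$ with high probability. A union bound gives the same estimate for $\max_{i\le L}|\log V_i|$. The assertion for $i>L$ follows from the strong law of large numbers.

By (a) and Lemma 1, $|r(Z_i)|=O(\log\log m)$ and $|r(\bar Z_i)-r(Z_i)|=O(m^{-\beta})$ for $i\le L$. This gives the equality in (b). The inequality is immediate for compact support. For normal $H$ it follows from Lemma 1, since $\max_{i\le L}|Z_i|\le\{1+o(1)\}(2\sigma_Z\log m)^{1/2}$ with high probability.

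Now put $D(y)=\min\{L,\lfloor Mr_+(\bar y)\rfloor\}$, so that $k\in S$ if and only if $k\le D(Z_k)$. By Lemma 1 and the tails of $H$, the $L^2(H)$ norm of $D-Mr_+$ is $O(m^{1-\beta})$.

Let $f$ be either the constant 1 or $f(y)=\log(|x-y|+t)$, with $|x|\le2\log m$ and $t\in\{0,1/m\}$. By (5), its norm in $L^s(H)$ is $O(\log m)$ for each fixed finite $s$, uniformly in $x$. For each $i\le L$,

$$\sum_{k\le L,\ k\ne i}1\{k\le D(Z_k)\}f(Z_k)$$

is a sum of independent variables and is independent of $Z_i$. Its mean is

$$\int Df\,dH+O(\log m)=M\int r_+f\,dH+O(m^{1-\beta}\log m).$$

By Rosenthal's inequality its $s$th absolute central moment is $O\{(L^{1/2}\log m)^s\}$ for each fixed $s\ge2$. Taking $s$ large, we see that it differs from its mean by more than $m^{2/3}$ with probability $O(m^{-2})$.

The choice $f=1$ gives $2|S|=M+O(m^{1-\beta}\log m)$, and hence (c). For the other choices, condition on $Z_i=x$ and take a union bound over $i\le L$. Changing $t$ from $0$ to $1/m$ changes $\int r_+f\,dH$ by $O(m^{-\beta})$, as in the proof of Lemma 1. By (6) we obtain, with high probability,

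$$2\sum_{k\in S\setminus\{i\}}\log(|Z_i-Z_k|+t)=-\log\lambda_i-cM+o(m)\qquad(i\le L;\ t=0,1/m).\tag{9}$$

If $|z-Z_i|\le1/m$, then

$$\prod_{k\in S\setminus\{j\}}|z-Z_k|\le m\prod_{k\in S\setminus\{i\}}(|Z_i-Z_k|+1/m).$$

Apply (9) to this product, and apply it with index $j$ and $t=0$ to the denominator of $\ell_j$. This proves (d).

Finally, $r$ is bounded below, so (9) shows that the denominator of $\ell_j$ has modulus at least $e^{-Cm}$. The absolute coefficients of the numerator sum to at most $(1+2\log m)^m$. This proves (e). □

### 3·3. *Absorbing the tail*

We need an elementary fact about maps close to the identity. In it, vectors carry the maximum norm and matrices the induced norm.

**LEMMA 3.** *Let $\xi$ be uniform on $[-1,1]^k$, and let $\Phi:[-1,1]^k\to\mathbb R^k$ be continuously differentiable with $\|\Phi'-I\|\le\tau<\frac12$. If $\|v\|,\|v'\|\le\tau$, the laws of $\Phi(\xi)+v$ and $\Phi(\xi)+v'$ are within $3k\tau$ in total variation.*

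*Proof.* The map $x\mapsto\Phi(x)-x$ is a contraction, so $\Phi$ is injective. By the fixed point theorem, its image contains $\Phi(0)+[-1+\tau,1-\tau]^k$. Also $0<|\det\Phi'|\le(1+\tau)^k$. Both laws therefore have density at least $(2+2\tau)^{-k}$ on $\Phi(0)+[-1+2\tau,1-2\tau]^k$. Their distance is at most $1-\{(1-2\tau)/(1+\tau)\}^k\le3k\tau$. □

*Proof of Theorem* 2(i). Let $N_0=\lceil(\kappa_m+\varepsilon)m\rceil$, which is at most $L$ for large $m$. Each of $P=P_N$ and $P=P_\infty$ has the form

$$P=\sum_{j<N_0}p_j\delta_{Z_j}+U_{N_0}G,$$

where the probability measure $G$ is independent of $(V_j,Z_j)_{j<N_0}$. In both cases $U_{N_0}G\le\sum_{i\ge N_0}U_i\delta_{Z_i}$. On $\Omega_m$, Lemma 2(b) shows that all members of $S$ are less than $N_0$.

Put

$$s=e^{-\mu\varepsilon m/2},\qquad s_j=s\lambda_je^{\mu j}\,1\{j\in S\}.$$

Then $0\le s_j\le s$, and $s_j$ depends only on $j$ and $\bar Z_j$. With new independent variables $\xi_j,\zeta_j$, uniform on $[-1,1]$, define the perturbed measure

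$$Q=\sum_{j<N_0}p_j(1+s_j\xi_j)\,\delta_{Z_j+s_j\zeta_j}+U_{N_0}G.$$

We show that the perturbation hardly changes the law of $P$, and then that it hides the choice of $G$.

*Step* 1. We claim that the laws of $Q/Q(\mathbb R)$ and $P$ are within $o(1)$ in total variation. Fix $\xi$ and $\zeta$. Given the atoms, the weight vector $w=(p_1,\ldots,p_{N_0-1},U_{N_0})$ is transformed by $w_j\mapsto t_jw_j/\sum_it_iw_i$, with constants satisfying $|t_j-1|\le s$. This is a bijection of the simplex, with Jacobian $\prod_jt_j/(\sum_it_iw_i)^{N_0}$. Every coordinate and every partial sum in (3) changes by a factor $1+O(s)$. The conditional density of the new weights is therefore the original density multiplied by $\exp\{O(N_0s)\}$, uniformly in the atoms.

The new atoms are independent of one another. The $j$th is obtained from $Z_j$ by a shift of size at most $s$ that is constant on each cell $[k/m,(k+1)/m)$. By (4) and (5), shifting the restriction of $h$ to one cell changes it by at most $Cs^\gamma$ in $L^1$. There are $2m^2$ cells in $[-m,m)$. The joint law of the atoms thus changes by at most $CN_0\{m^2s^\gamma+\mathrm{pr}(|Z_1|\ge m)\}=o(1)$. Since $G$ is independent of all these variables, the claim follows.

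*Step* 2. Now fix all the $V_i$ and $Z_i$, in $\Omega_m$. For $j\in S$ let

$$A_j(x)=\{1-2\ell_j'(Z_j)(x-Z_j)\}\ell_j(x)^2,\qquad B_j(x)=(x-Z_j)\ell_j(x)^2.$$

These form the Hermite interpolation basis for polynomials of degree less than $2|S|$. For $i,j\in S$ they satisfy

$$A_j(Z_i)=B_j'(Z_i)=1\{i=j\},\qquad A_j'(Z_i)=B_j(Z_i)=0.$$

Let $T_j$ stand for either $A_j$ or $B_j$. Lemma 2(a) gives $|\ell_j'(Z_j)|\le m^{1+3/\gamma}$. Lemma 2(d) and Cauchy's estimates then give

$$|T_j(x)|+|T_j'(x)|+|T_j''(x)|\le e^{o(m)}\lambda_j/\lambda_i\qquad\{i\le L,\ |x-Z_i|\le1/(2m)\}.\tag{10}$$

The perturbation sizes were chosen so that

$$p_js_j=s\lambda_je^{o(m)}\qquad(j\in S).\tag{11}$$

Consider the vector of the $2|S|$ numbers $(p_js_j)^{-1}\int T_j\,dQ$. Write it as $\Phi(\xi,\zeta)+v$, where $v$ is the contribution of $U_{N_0}G$. The map $\Phi$ depends only on the coordinates of $(\xi,\zeta)$ indexed by $S$, and is the same for $P_N$ and $P_\infty$. Its partial derivatives with respect to $\xi_i$ and $\zeta_i$ are

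$$\frac{p_is_i}{p_js_j}\,T_j(Z_i+s_i\zeta_i),\qquad\frac{p_is_i}{p_js_j}\,(1+s_i\xi_i)T_j'(Z_i+s_i\zeta_i).$$

At the origin they form the identity matrix. By (10) and (11), each differs from its value at the origin by at most $se^{o(m)}$.

By (10), (11) and Lemma 2(a), (b), the atoms with $N_0\le i\le L$ contribute to each coordinate of $v$ at most

$$s^{-1}e^{o(m)}\sum_{N_0\le i\le L}U_i/\lambda_i\le s^{-1}\exp\{-\mu N_0+\mu m\kappa_m+o(m)\}\le se^{o(m)}.$$

The polynomial $T_j/(p_js_j)$ has degree at most $2m$ and coefficients bounded by $\exp(Cm\log\log m)$. By (8), the atoms with $i>L$ contribute at most $e^{-m\log m}$.

For large $m$, Lemma 3 applies with $\tau=s^{1/2}$. The two conditional laws of $\Phi+v$ are therefore within $6ms^{1/2}=o(1)$. Given the $V_i$ and $Z_i$, this vector determines the moments of $Q$ of orders $0,\ldots,2|S|-1$, by the same linear map in both cases. By Lemma 2(c) it determines $y_m\{Q/Q(\mathbb R)\}$. Averaging over the $V_i$ and $Z_i$ and applying Step 1 completes the proof. □

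### 3·4. *Detecting the tail*

Below the threshold we count the atoms lying where $r$ is nearly largest. As in Hermite's classical method for counting real roots, the count is read from the signature of a quadratic form.

*Proof of Theorem* 2(ii). We may assume $\varepsilon<\frac12$. Choose an interval $J=(u,v)$ such that, for large $m$,

$$r\ge\kappa_m-\varepsilon/4\ \text{ on }J,\qquad mH(J)/\kappa_m\to\infty.$$

For compact support, take a small fixed neighbourhood of a point attaining the maximum in (7). For normal $H$, take $u=(1-\eta)(2\sigma_Z\log m)^{1/2}$ and $v=u+1$, with $\eta>0$ small and fixed. The first requirement then follows from Lemma 1, and the second from $H(J)=m^{-(1-\eta)^2+o(1)}$.

Let

$$k_m=(\kappa_m-3\varepsilon/4)mH(J),\qquad I=\{j\le(\kappa_m-\varepsilon/2)m:Z_j\in J\}.$$

By Chebyshev's inequality, with high probability,

$$\mathrm{card}\{j\le N:Z_j\in J\}\le k_m<|I|.\tag{12}$$

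Indeed, both counts have variance at most $\kappa_mmH(J)$, and their means lie on opposite sides of $k_m$ at distance at least $(\varepsilon m/4-1)H(J)$.

Put $\omega(x)=(x-u)(v-x)$. For $y\in\mathbb R^m$, let $\Lambda_y$ be the linear functional with $\Lambda_y(1)=1$ and $\Lambda_y(x^k)=y_k$ for $1\le k\le m$. Let $\mathcal A_m$ be the set of $y$ for which the quadratic form $q\mapsto\Lambda_y(\omega q^2)$, on polynomials of degree at most $m/2-1$, has at most $k_m$ positive eigenvalues.

For $y=y_m(P_N)$, the form is nonpositive on the polynomials vanishing at the atoms of $P_N$ in $J$. Hence (12) implies $y_m(P_N)\in\mathcal A_m$.

For $P_\infty$, work on $\Omega_m$. By (5) we may also suppose that no $Z_i$ with $i\le L$ is within $m^{-3/\gamma}$ of $u$ or $v$. Then $\omega(Z_j)\ge m^{-6/\gamma}$ for $j\in I$. Lemma 2(b) gives $\lambda_je^{\mu j}\le e^{-\mu\varepsilon m/4+o(m)}$ for $j\in I$. Thus $I\subset S$, and

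$$\lambda_j/p_j\le e^{-\mu\varepsilon m/4+o(m)}\quad(j\in I),\qquad p_i/\lambda_i\le e^{o(m)}\quad(i\le L,\ i\notin S).$$

Take $q=\sum_{j\in I}t_jp_j^{-1/2}\ell_j$ with $\sum t_j^2=1$. Then

$$\int\omega q^2\,dP_\infty=\sum_{j\in I}\omega(Z_j)t_j^2+\sum_{i\notin S}p_i\,\omega(Z_i)q(Z_i)^2.$$

For $i\le L$ outside $S$, Lemma 2(d) and the Cauchy–Schwarz inequality give

$$p_iq(Z_i)^2\le e^{o(m)}\sum_{j\in I}\frac{p_i}{\lambda_i}\,\frac{\lambda_j}{p_j}\le e^{-\mu\varepsilon m/4+o(m)},$$

while $|\omega(Z_i)|\le C\log^2m$. By Lemma 2(a), (e), the absolute coefficients of $\omega q^2$ sum to at most $\exp(Cm\log\log m)$, so (8) disposes of the terms with $i>L$. Hence $\int\omega q^2\,dP_\infty\ge\frac12m^{-6/\gamma}$ for large $m$, uniformly in $t$.

The same bound on the coefficients shows that $\Lambda_y(\omega q^2)>0$ for all these $q$ whenever $y$ is within $\exp(-C'm\log\log m)$ of $y_m(P_\infty)$, for a suitable constant $C'$. The form of such a $y$ is positive definite on a space of dimension $|I|>k_m$. Therefore $y\notin\mathcal A_m$. □

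### 3·5. *From moments to observations*

The next inequality is a version for signed measures of Lemma 9 of Wu & Yang (2020). We write $\mathrm{He}_k$ for the monic Hermite polynomials.

**LEMMA 4.** *Let $P$ have mean $\theta$ and variance $\sigma$, and let the signed measure $\nu$ integrate every polynomial of degree less than $m$ to zero. Then*

$$\int\frac{F_\nu^2}{F_P}\,dx\le\frac{e^{\sigma/2}}{m!}\left\{\int|y-\theta|^me^{(y-\theta)^2/2}\,|\nu|(dy)\right\}^2.$$

*Proof.* Translate so that $\theta=0$. Jensen's inequality gives $F_P\ge e^{-\sigma/2}\phi$. In the expansion $\phi(x-y)/\phi(x)=\sum_k\mathrm{He}_k(x)y^k/k!$, the terms with $k<m$ integrate to zero under $\nu$. The remainder has squared $L^2(\phi)$ norm $\sum_{k\ge m}y^{2k}/k!\le y^{2m}e^{y^2}/m!$. Now apply Minkowski's inequality. □

In the other direction, if $X\sim\mathcal N(y,1)$, then

$$E\{\mathrm{He}_k(X)\}=y^k,\qquad E\{\mathrm{He}_k(X)^2\}=\sum_{j=0}^k\binom kj^2j!\,y^{2(k-j)}\le k!\,(1+y^2)^k.\tag{13}$$

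*Proof of Theorem* 1. Let $m_\pm=\lfloor m_n\{1\pm(\log m_n)^{-1/2}\}\rfloor$. Since $\log n=m_n\log m_n+O(m_n\log\log m_n)$, Stirling's formula gives

$$\log(m_\pm!/n)=\pm\{1+o(1)\}m_n(\log m_n)^{1/2}.\tag{14}$$

Also $m_\pm\kappa_{m_\pm}=m_n\kappa_{m_n}+o(m_n)$. We can therefore apply Theorem 2 with $\varepsilon/2$, taking $m=m_+$ above the threshold and $m=m_-$ below it. In either case Lemma 2(a) and (8) show that, with high probability, both $P=P_N$ and $P=P_\infty$ satisfy

$$\int y^2\,dP\le C\log^2m,\qquad\int(1+|y|)^{2m}e^{y^2}\,dP\le\exp(Cm\log\log m).\tag{15}$$

Above the threshold, couple the two moment vectors maximally, and draw each random measure from its conditional law given its moments. With high probability the two measures have the same first $m$ moments and satisfy (15). On this event Lemma 4 and (14) give

$$n\int\frac{(F_{P_N}-F_{P_\infty})^2}{F_{P_\infty}}\,dx\le\frac n{m!}\exp(Cm\log\log m)\to0.$$

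The left-hand side bounds the Kullback–Leibler divergence between the two conditional laws of the sample. Pinsker's inequality and averaging give $\Delta_{n,N}\to0$.

Below the threshold, estimate the $k$th moment of $P$ by $\hat y_k=n^{-1}\sum_i\mathrm{He}_k(X_i)$. Given a $P$ satisfying (15), formulae (13) and (14) yield

$$E\{\|\hat y-y_m(P)\|^2\mid P\}\le\frac{m\,m!}n\exp(Cm\log\log m)=\exp[-\{1+o(1)\}m(\log m)^{1/2}].$$

This is negligible compared with the square of the separation in Theorem 2(ii). Consider the event that the distance from $\hat y$ to $\mathcal A_m$ is less than half that separation. Its probability tends to one under $P_N$ and to zero under $P_\infty$. □

## 4. HIGHER DIMENSIONS

**THEOREM 3.** *Assume model* (1) *with $d\ge2$. Let $H$ be nondegenerate normal, or have compact support and a bounded density. For fixed $0<\varepsilon<1$, as $n\to\infty$,*

$$\Delta_{n,N}\to0\quad\text{if }N\ge(1+\varepsilon)\frac{\log n}{2\mu},\qquad\qquad\Delta_{n,N}\to1\quad\text{if }N\le(1-\varepsilon)\frac{\log n}{2\mu}.$$

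The contrast with the line arises because $N$ generic points in the plane can be separated by polynomials of degree only $O(N^{1/2})$. An atom is then visible as soon as its weight is appreciably larger than $n^{-1/2}$.

*Proof of Theorem* 3. Build $P_N$ and $P_\infty$ from the same variables. Then $|P_N-P_\infty|\le\sum_{i\ge N}U_i\delta_{Z_i}$ and $F_{P_\infty}(x)\ge p_1\phi(x-Z_1)$. Almost surely $U_i=e^{-\mu i+o(i)}$ and $|Z_i|^2=o(i)$. Minkowski's inequality therefore gives

$$\left\{\int\frac{(F_{P_N}-F_{P_\infty})^2}{F_{P_\infty}}\,dx\right\}^{1/2}\le p_1^{-1/2}\sum_{i\ge N}U_ie^{|Z_i-Z_1|^2/2}=e^{-\mu N+o(N)}$$

almost surely. The first assertion follows from Pinsker's inequality and bounded convergence.

For the second assertion we keep only two coordinates of each observation, and so may assume $d=2$. Let $K=\lfloor(1-\varepsilon)\log n/(2\mu)\rfloor+1$, so that $K>N$, and let $k=\lceil K^{1/2}\rceil$. Let $\Gamma(P)$ be the matrix, in the monomial basis, of the form $q\mapsto\int q^2\,dP$ on polynomials of degree at most $k$ in each variable. The rank of $\Gamma(P_N)$ is less than $K$. We bound the $K$th largest eigenvalue of $\Gamma(P_\infty)$ from below.

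Since $(k+1)^2>K$, for each $j\le K$ there is a polynomial $q_j$ in this space that vanishes at all $Z_i$ with $i\le K$ and $i\ne j$. Normalise it so that its largest coefficient has modulus one, and choose it measurably from those points alone. It is then independent of $Z_j$.

Put $\eta=K^{-4}$. If $|x|\le K$ and the complex number $z$ satisfies $|x-z|\ge\eta$, then $|x-z|/(1+|z|)\ge\eta/(K+2)$. Consider a univariate polynomial of degree at most $k$ with a coefficient of modulus at least $A$. By factorisation, its modulus on $[-K,K]$ is at least $A\{\eta/(K+2)\}^k$, outside a set of length at most $2k\eta$. Applying this in each variable in turn gives

$$|q_j|\ge\{\eta/(K+2)\}^{2k}$$

on $[-K,K]^2$, outside a set of area at most $8kK\eta$. As $H$ has a bounded density, with high probability this bound holds at $Z_j$ for every $j\le K$.

The polynomials $q_j/q_j(Z_j)$ then have coefficients at most $\exp(Ck\log K)=n^{o(1)}$. For $q=\sum_jt_jq_j/q_j(Z_j)$ we have $\int q^2\,dP_\infty\ge\sum_{j\le K}p_jt_j^2$, and $\min_{j\le K}p_j=e^{-\mu K+o(K)}$ almost surely. By the min–max principle, the $K$th largest eigenvalue of $\Gamma(P_\infty)$ is at least $n^{-1/2+\varepsilon/2-o(1)}$ with high probability.

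Estimate the entries of $\Gamma(P)$ by sample means of products of Hermite polynomials. Under either prior $Y_1$ has marginal law $H$. By (13), each entry has mean squared error at most

$$n^{-1}\{(2k)!\}^2E(1+|Y_1|^2)^{4k}=n^{-1+o(1)}.$$

The error in spectral norm is thus at most $n^{-1/2+\varepsilon/8}$ with high probability. By Weyl's inequality, the probability that the $K$th largest estimated eigenvalue exceeds $n^{-1/2+\varepsilon/4}$ tends to zero under $P_N$ and to one under $P_\infty$. □

## 5. AN ERROR BOUND FOR ALL TRUNCATION LEVELS

**THEOREM 4.** *Assume model* (1) *and Condition* 1, *with $H$ compactly supported. There are constants $c_0,C>0$, depending only on $a$, $b$ and $H$, such that for all $n\ge3$ and $N\ge1$*

$$c_0\,\rho_2^{N-1}\le\Delta_{n,N}\le\exp\left(\frac{C\log n}{\log\log n}\right)\rho_2^{N-1}.$$

Compared with (2), the geometric rate improves from $\rho_1$ to $\rho_2$, and the factor $n$ becomes $n^{o(1)}$. The lower bound shows that $\rho_2$ is optimal. Theorem 1 with $N=\lfloor m_n/4\rfloor$ shows that the other factor is optimal apart from the value of $C$.

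The upper bound comes from a second-order expansion in the tail. Derivatives are transferred from the likelihood to the prior density, a finite-dimensional form of the integration by parts used in Malliavin calculus.

*Proof of Theorem* 4. We begin with the lower bound. The law of $(X_1,X_2)$ is a mixture of two fixed laws, according to whether or not the observations share an atom. These laws differ, since their covariances differ. By Theorem 2 of Ishwaran & Zarepour (2000), truncation raises the probability of sharing by

$$E(U_N^2)-E\sum_{k\ge N}p_k^2=\left(1-\frac{a+1}{a+2b+1}\right)\rho_2^{N-1}.$$

Hence $\Delta_{n,N}\ge\Delta_{2,N}=c_0\rho_2^{N-1}$ with $c_0>0$.

For the upper bound, let $m$ be the least integer with $m!\ge n$, so that $m\le C\log n/\log\log n$. Both priors have the form $P^G=\sum_{i<N}p_i\delta_{Z_i}+U_NG$. Here $G$ is independent of the first $N-1$ terms, is carried by $\operatorname{supp}H$ and has mean $H$. It suffices to compare the law of the sample under $P^G$ with its law under $P^H$.

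*Step* 1. Divide the first $N-1$ indices into $\lfloor(N-1)/m\rfloor$ consecutive blocks of length $m$ and a remainder. In a given block, denote the atoms by $z_1,\ldots,z_m$. Denote by $w=(w_1,\ldots,w_m)$ their weights relative to the mass remaining at the start of the block, and put $w_{m+1}=1-\sum_{j\le m}w_j$. The density $f$ of $w$ is given by (3) with $k=m+1$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Using independent auxiliary randomisation, accept each block with probability

$$\prod_{j\le m}\chi(w_j/\eta)\times1\Bigl\{\min_j\prod_{i\ne j}|z_j-z_i|\ge\eta\Bigr\}.$$

For fixed $0<s<\min(a,b,\gamma)$, both $E(w_j^{-s})$ and $E\prod_{i\ne j}|z_j-z_i|^{-s}$ are at most $C^m$. Take $\eta=e^{-C_1m}$ with $C_1$ large. By Markov's inequality, the overall probability $\pi$ of rejecting a block is then at most $\frac12\rho_2^m$. In particular, the probability that no block is accepted is at most $\rho_2^{N-1-m}$.

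*Step* 2. Consider the event that block $l$ is the first accepted. Condition on everything except $G$, the vector $w$ of block $l$, and the randomisation for that block. We may suppose that the earlier blocks were rejected and that the indicator above equals one for block $l$.

Let $R=\prod_{lm<i<N}(1-V_i)$, so that $U_N=U_{(l-1)m+1}\,w_{m+1}R\le R$. Write $P(w)$ for $P^H$, regarded as an affine function of $w$. Let $g(w)=f(w)\prod_{j\le m}\chi(w_j/\eta)$, extended by zero to the half-space $w_{m+1}>0$. For $0\le t\le1$ define

$$D_t(x)=\int g(w)\prod_{i=1}^nF_{P(w)+tU_N(G-H)}(x_i)\,dw.$$

The contributions of this event to the two sample densities are $E_G(D_1)$ and $D_0$. The derivative of $D_t$ at $t=0$ is linear in $G-H$, and so has mean zero. Taylor's formula gives

$$\|E_G(D_1)-D_0\|_1\le\tfrac12\sup_{t,G}\|\partial_t^2D_t\|_1.\tag{16}$$

*Step* 3. Let $\ell_j$ now denote the Lagrange polynomials of $z_1,\ldots,z_m$, and put

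$$u_j=\int\ell_j\,d(G-H),\qquad\nu=G-H-\sum_ju_j\delta_{z_j}.$$

Then $\sum u_j=0$ and $|u_j|\le e^{Cm}$, and $\nu$ integrates polynomials of degree less than $m$ to zero. Moreover

$$P(w)+tU_N(G-H)=P(w+tw_{m+1}Ru)+tU_N\nu.$$

The map $w\mapsto w+tw_{m+1}Ru$ preserves $w_{m+1}$, and hence $U_N$, and has Jacobian one. Therefore

$$D_t(x)=\int g(w-tw_{m+1}Ru)\prod_{i=1}^nF_{P(w)+tU_N\nu}(x_i)\,dw.\tag{17}$$

On the support of $g$, each factor of (3) other than $w_{m+1}^{b-1}$ is a power of a linear form that is at least $\eta$. For $k=0,1,2$, the $k$th derivative in $t$ of the first factor in (17) is thus bounded by $(e^{Cm}R)^kf(w-tw_{m+1}Ru)$. It vanishes unless the shifted point lies in the support of $g$. Differentiation under the integral is justified because these derivatives are dominated by a multiple of $w_{m+1}^{b-1}$ on a bounded set.

When the shifted point lies in the support of $g$, the measure $P(w)+tU_N\nu$ is a probability measure on $\operatorname{supp}H$. Lemma 4 and $m!\ge n$ then give

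$$n\mathcal I\le e^{Cm}R^2,\qquad\text{where }\ \mathcal I=U_N^2\int\frac{F_\nu^2}{F_{P(w)+tU_N\nu}}\,dx.$$

Under the product density in (17), the scores $\psi_i=U_NF_\nu(x_i)/F_{P(w)+tU_N\nu}(x_i)$ are independent, with mean zero and variance $\mathcal I$. The first two derivatives of that density are obtained by multiplying it by $\sum_i\psi_i$ and $\sum_{i\ne j}\psi_i\psi_j$. Their $L^1$ norms are at most $(n\mathcal I)^{1/2}$ and $2^{1/2}n\mathcal I$. By the product rule, (16) is at most $e^{Cm}R^2$.

Finally, $R$ is independent of the earlier blocks, and $E(R^2)=\rho_2^{N-1-lm}$. Summing over $l$ gives

$$\Delta_{n,N}\le2\rho_2^{N-1-m}+e^{Cm}\sum_{l\ge1}\pi^{l-1}\rho_2^{N-1-lm}\le e^{C'm}\rho_2^{N-1}.\qquad\square$$

## 6. DISCUSSION

The sufficiency half of Theorem 1 extends to mixtures of hierarchical models. Suppose that $d=1$, that $H$ is normal and that $N/(m_n\log\log m_n)\to\infty$. The error then tends to zero for every fixed value of $a$, $b$, the kernel variance, and the mean and variance of $H$. By bounded convergence it tends to zero under any fixed proper prior on these quantities. This covers the hyperpriors used by Ishwaran & Zarepour (2000), with $N$ still of smaller order than $\log n$.

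Replacing $n$ by $2n$ moves the threshold in Theorem 1 by only $o(m_n)$. The expected total variation distance between the two predictive laws of $n$ further observations is at most $2\Delta_{2n,N}$. Above the threshold, these predictive laws therefore agree asymptotically, on average over data generated from either model.

The results concern the law of the observations. They do not imply that the posterior of the latent clustering is reproduced, and they give no guarantee for an arbitrary fixed dataset. The thresholds are asymptotic and involve iterated logarithms, and the constants in Theorem 4 have not been made numerical. For moderate $n$, (2) remains the practical diagnostic. We have not determined the behaviour of $\Delta_{n,N}$ inside the critical window, or an analogue of Theorem 4 for a normal reference distribution.
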